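# Self-testing almost all quantum states with constant sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant number of random Pauli measurements certifies a generic many-qubit state, provided that every measurement device is trusted. We show that this trust is unnecessary. For all but an exponentially small fraction of $n$-qubit pure states, the statistics of uniformly random single-qubit Pauli measurements self-test the state and all $3^n$ product measurements, up to local isometries and a global complex conjugation. We construct a Bell functional whose distance from its quantum optimum bounds the infidelity linearly, with a constant independent of $n$. As a result, $O(\varepsilon^{-2}\log\delta^{-1})$ rounds certify infidelity $\varepsilon$ with failure probability $\delta$, against devices of arbitrary dimension and with memory. The best previous self-test for generic states needs $\mathrm{poly}(n)$ rounds, $n$ additional parties and $2n-1$ auxiliary Bell pairs. Ours needs no auxiliary resources and tolerates a constant amount of total noise. It also applies to the outputs of random brickwork circuits of linear depth.

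## I. Introduction

Certifying a large quantum state has turned out to require very little quantum control. Huang, Preskill and Soleimanifar showed that single-qubit measurements on polynomially many copies certify almost every $n$-qubit state [2]. Gupta, He and O'Donnell reached all pure states with adaptive measurements [3]. Du, Liu, Huber, Liu and Ma [1] proved that a constant number of copies suffices for generic states: after random Pauli measurements on $n-1$ qubits, the projected state of the last qubit retains a signature of the global fidelity. Constant-copy tests were also obtained in [4, 5], and the optimal tolerance was determined in [6].

All of these protocols assume that each device holds a qubit and measures the requested operator. This assumption grows with the system, since an error in any one of the $n$ devices can invalidate the certificate. Self-testing [7] removes it, by inferring the state and the measurements from the inputs and outputs of non-communicating black boxes.

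Every pure entangled state can be self-tested. This was shown first with the help of a network [8], and then in the standard Bell scenario for qubits [9] and for all finite dimensions [10]. These results concern exact correlations and, to our knowledge, give no efficient sample bound. Size-independent robustness is known for structured targets, such as many EPR pairs [11] and GHZ states [12].

For generic states, the best result is due to Liu, Huber, Du, Zhang and Ma [13]. It uses polynomially many rounds, tolerates inverse-polynomial noise, and teleports the target to $n$ auxiliary parties. That work leaves open both constant sample complexity and any sample-efficient test in the standard Bell scenario. Together these suggest the following question:

> *Can a generic many-qubit state be certified from a constant number of samples, with no auxiliary entanglement, when none of the devices is trusted?*

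We show that it can, and that the experiment need not change. Each party picks $X$, $Y$ or $Z$ uniformly and independently, and reports one bit. Only the classical post-processing is new. Table I compares the guarantees.

**Table I.** Certification of almost all $n$-qubit states at fixed accuracy.

| Protocol | Devices | Auxiliary resources | Samples | Tolerated noise |
|---|---|---|---|---|
| [1, 5, 6] | trusted | none | $O(1)$ | $\Omega(1)$ |
| [13] | untrusted | $n$ parties, $2n-1$ Bell pairs | $\mathrm{poly}(n)$ | $1/\mathrm{poly}(n)$ |
| This work | untrusted | none | $O(1)$ | $\Omega(1)$ |

Section II outlines the results and ideas. Section III defines the protocol and states the theorems. Section IV treats circuit states and multipartite entanglement, and Section V discusses open problems. The appendices contain the proofs.

## II. Overview of Methods and Results

**Result 1 (Self-testing generic states, informal).** *For almost every $n$-qubit state $\psi$, there is a Bell functional $\beta$ with three inputs and two outputs per party such that:*

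1. *Pauli measurements on $\psi$ attain the quantum minimum $\beta=0$.*
2. *Every quantum strategy is within squared distance $O(\beta)$ of this ideal strategy.*
3. *The value $\beta$ can be estimated to accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ rounds.*

*No implied constant depends on $n$ or on the dimensions of the devices.*

Testing the devices one at a time and adding their errors would lose a factor of $n$. We therefore analyze the $n$-party Bell operator as a whole, in three steps.

*Localizing measurement errors.* Condition on the outputs of the parties that were asked $Y$. Apart from party 1, every remaining party has two binary observables. By Jordan's lemma, its device is a direct sum of qubits whose $X$ and $Z$ axes are tilted by an angle $\varphi_i$. We determine the Bell operator for all angles at once, up to an exponentially small error. Tilting costs an amount proportional to $1-\prod_i\cos^2(\varphi_i/2)$. Thus the projected state of a single qubit detects the *total* miscalibration of the other devices.

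*Removing trust from the last qubit.* Party 1 has three observables, so Jordan's lemma does not apply to it. We reweight the projected ensemble by factors $1\pm2^{-\Omega(n)}$, so that a few of its moments take exactly their Gaussian values. The contribution of party 1 then becomes a sum of squares, and the self-test has no additive error term.

*Joining the branches.* One of the tests controls only the parties that were not asked $Y$. We combine three tests whose $Y$ sets partition the parties. This recovers the whole state, the $Y$ measurements, and a conjugation flag common to all parties.

Several ingredients come from earlier work. For trusted devices, our unweighted functional is a two-basis version of the auxiliary operator $H_0$ of [1]. The Pauli-channel expansion and the quartic Wick polynomial also appear in that paper. Measuring most parties in order to test the rest goes back to Popescu and Rohrlich [14] and underlies [9]. Jordan blocks are used as in [15, 16], conjugation flags as in [17, 13], and our isometry for party 1 follows Gowers and Hatami [18].

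## III. Mathematical framework and protocol

### A. Strategies and self-testing

Party $i\in[n]$ receives $b_i\in\{1,2,3\}=\{X,Y,Z\}$ and outputs $a_i\in\{\pm1\}$. A *strategy* consists of a state $\rho$ on $\bigotimes_i\mathcal H_i$ and a binary measurement on $\mathcal H_i$ for each input. The dimensions are finite but arbitrary.

After local Naimark dilations and a purification held by no party, we may assume that the state is a vector $\Psi$ and that the measurements are projective. We write $\Pi_{a|b}$ for the product projectors of the strategy and $\pi_{a|b}$ for the ideal Pauli projectors.

Statistics cannot detect complex conjugation. For a vector $v$, write $v^{(0)}=v$ and $v^{(1)}=\bar v$.

**Definition 1.** A strategy is *$\varepsilon$-close to ideal* if there are isometries $V_i:\mathcal H_i\to\mathbb C^2\otimes\mathbb C^2\otimes\mathcal H_i'$ and vectors $\xi_0,\xi_1$ with $\|\xi_0\|^2+\|\xi_1\|^2=1$ such that $V=\bigotimes_iV_i$ satisfies

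$$\Big\|V\Psi-\sum_{f=0,1}\psi^{(f)}\otimes|f^n\rangle\otimes\xi_f\Big\|^2\le\varepsilon, \tag{1}$$

and, for every $b\in\{1,2,3\}^n$,

$$\sum_a\Big\|V\Pi_{a|b}\Psi-\sum_{f=0,1}(\pi_{a|b}\psi)^{(f)}\otimes|f^n\rangle\otimes\xi_f\Big\|^2\le\varepsilon. \tag{2}$$

Equation (2) bounds the error summed over all $2^n$ outcomes. Equation (1) implies that the *extractable fidelity*

$$F_\psi(\rho)=\max_{\mathcal N=\otimes_i\mathcal N_i}\ \sum_{f=0,1}\langle\psi^{(f)},f^n|\,\mathcal N(\rho)\,|\psi^{(f)},f^n\rangle$$

is at least $1-\varepsilon$. The maximum is over products of local channels.

### B. The Bell functional

Let $B=\{2,\dots,n\}$. In a given round, let $G\subseteq B$ be the set of parties asked $Y$, and let $y\in\{\pm1\}^G$ be their outputs. Write $|y\rangle$ for the corresponding product of the vectors $(|0\rangle\pm i|1\rangle)/\sqrt2$. We call a set *admissible* if it has at most $2n/5$ elements. A *branch* is a pair $(G,y)$ with $G$ admissible.

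The other $m=n-1-|G|$ parties of $B$ were asked $X$ or $Z$. Their inputs and outputs specify a real product vector $|x\rangle$ with $x\in\{0,1,+,-\}^m$. The target predicts the unnormalized projected state

$$\gamma(x)=2^{n/2}\,(I\otimes\langle y|\otimes\langle x|)\,\psi\in\mathbb C^2 .$$

Let $q_j=\gamma^\dagger\sigma_j\gamma$ for $j=0,1,2,3$, where $\sigma_0=I$. Then

$$q_0I-\sum_{j=1}^3q_j\sigma_j=2\big(\|\gamma\|^2I-\gamma\gamma^\dagger\big). \tag{3}$$

This operator is positive semidefinite and annihilates $\gamma$. We define the *loss* of the round as

$$\ell=t(x)\,\big(q_0-3a_1q_{b_1}\big) \tag{4}$$

if $G$ is admissible, and as $\ell=0$ otherwise. The Bell value is $\beta=\mathbb E\,\ell$ under uniformly random inputs.

It remains to define the weight $t$. Put

$$s_j=\sigma_j^{T}\oplus\sigma_j,\qquad \zeta=\bar\gamma\oplus\gamma\in\mathbb C^4 .$$

For $j=1,2,3$, the entries of $q_j\,[\zeta\zeta^\dagger,s_j]$ are homogeneous quartic polynomials in $\gamma,\bar\gamma$. They have mean zero when $\gamma$ is a standard complex Gaussian vector, because $\gamma\mapsto\sigma_j\gamma$ fixes $q_j$ and sends $\zeta$ to $s_j\zeta$.

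Take the real span of their real and imaginary parts. Let $h(\gamma)$ be a column vector listing a basis of this span, orthonormal for the Gaussian measure. In each branch, with $\mathbb E_x$ the uniform average, set

$$\mu=\mathbb E_x\,h(\gamma(x)),\qquad \Gamma=\mathbb E_x\,h(\gamma(x))h(\gamma(x))^T,\qquad t(x)=1-h(\gamma(x))^T\Gamma^{-1}\mu .$$

The matrix $\Gamma$ is invertible for all targets covered by our theorem. By construction $\mathbb E_x[t\,h]=0$, and so

$$\big[\,\mathbb E_x\,t\,q_j\,\zeta\zeta^\dagger,\ s_j\,\big]=0,\qquad j=1,2,3. \tag{5}$$

**Theorem 1 (Size-independent self-test for almost all states).** *There are absolute constants $C_0$ and $n_0$ with the following property. Let $n\ge n_0$ and let $\psi$ be a Haar-random $n$-qubit state. With probability at least $1-2^{-n}$:*

1. *(Soundness) Every strategy has $\beta\ge0$ and is $C_0\beta$-close to ideal. In particular, $F_\psi(\rho)\ge1-C_0\beta$.*
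2. *(Completeness) Ideal Pauli measurements on an $n$-qubit state $\rho$ give $\beta\le18\,(1-\langle\psi|\rho|\psi\rangle)$.*
3. *(Bounded fluctuations) Every strategy has $\mathbb E\,\ell^2\le300$.*

*Proof sketch.* Appendix A lists five deterministic conditions on $\psi$ and shows that they hold with the stated probability. Appendix B proves that, under these conditions, a small loss in one branch forces rigidity in that branch. Appendix C joins the branches. ∎

### C. Protocol scheme and performance

The devices may have memory, and may communicate between rounds but not during a round. Conditioned on the past, round $r$ is then described by a strategy with a state $\rho_r$ and a Bell value $\beta_r$.

---

**Protocol 1.** Self-testing from random Pauli measurements

**Input:** a description of $\psi$ and parameters $\varepsilon,\delta\in(0,1)$.

**Pre-computation:**

1. Set $\alpha=\varepsilon/(8C_0)$, $L=300/\alpha$ and $T=\lceil1000\,\alpha^{-2}\ln(2/\delta)\rceil$.

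**Experiment:**

2. In each of $T$ rounds, every party draws a fresh uniform input and records the output of its device.

**Post-processing:**

3. Compute the loss (4) of each round and clip it to $[-L,L]$.
4. Accept if the average is at most $4\alpha$. Otherwise reject.

---

**Theorem 2 (Performance of Protocol 1).** *Let $\psi$ satisfy the conclusions of Theorem 1. Protocol 1 uses $T=O(\varepsilon^{-2}\log(2/\delta))$ rounds and has the following guarantees.*

1. *(Soundness) The probability that it accepts while $T^{-1}\sum_rF_\psi(\rho_r)<1-\varepsilon$ is at most $\delta$.*
2. *(Completeness) If $\beta_r\le2\alpha$ in every round, it accepts with probability at least $1-\delta$.*

*The condition $\beta_r\le2\alpha$ holds for ideal measurements on any state of infidelity at most $\alpha/9$. It also holds for any strategy whose joint distribution of inputs and outputs is within total variation distance $\alpha^2/300$ of the ideal one.*

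The proof is in Appendix D. At fixed $\varepsilon$, the protocol tolerates a constant total error in the source and the detectors together.

### D. Remarks on computational efficiency

The measurements do not depend on $\psi$, so one data set can be tested against many targets.

Computing $t(x)$ requires an average over exponentially many strings. However, we prove that $|t-1|\le2^{-\Omega(n)}$, so replacing $t$ by $1$ changes $\beta$ by only $2^{-\Omega(n)}$ for every strategy. Unless $\varepsilon$ is exponentially small, each round can therefore be scored from two amplitudes of $\psi$ in a product Pauli basis. As in the trusted setting, these amplitudes may be hard to compute.

## IV. Circuit states and multipartite entanglement

The proof uses only moments of the target of bounded order. It therefore covers states that can be prepared efficiently.

**Proposition 1 (Designs and random circuits).** *There are absolute constants $k_0$ and $K$ such that Theorem 1 holds for every ensemble whose moment $\mathbb E\,|\psi\rangle\langle\psi|^{\otimes k_0}$ is within trace norm $2^{-Kn}$ of its Haar value. In particular, it holds for one-dimensional brickwork circuits of Haar-random two-qubit gates with depth at least $K'n$, for an absolute constant $K'$.*

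The first statement is proved in Appendix A. The second follows because such circuits form $\epsilon$-approximate $k$-designs at depth $\mathrm{poly}(k)\,(n+\log\epsilon^{-1})$ [19].

Global properties of the target are certified along with the state.

**Corollary 1 (Genuine multipartite entanglement).** *For the targets of Theorem 1 and Proposition 1, every mixture $\rho$ of states that are separable across some bipartition has $F_\psi(\rho)\le\frac12+2^{-\Omega(n)}$. Hence Protocol 1 with $\varepsilon=1/3$ certifies genuine multipartite entanglement device-independently from $O(\log(2/\delta))$ rounds.*

## V. Discussion and outlook

For generic states and fixed accuracy, distrusting every measurement device costs only a constant factor in samples. The mechanism is the localization principle of [1], applied to the devices as well as to the state.

The result has three limitations. We have not optimized $C_0$ or $n_0$, and the value of $n_0$ given by the proof is large. The tolerated noise is a constant in total, rather than a constant per qubit. Finally, some targets are excluded. We expect this to be necessary, since certain states need exponentially many non-adaptive single-qubit measurements even with trusted devices [3].

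It would be interesting to reach circuits of logarithmic depth. Higher local dimensions and coalitions of parties seem to need a new idea, because Jordan's lemma is then unavailable.

## Appendix A: Regularity of generic states

Throughout, $n$ is sufficiently large. The symbols $C$ and $O(\cdot)$ refer to absolute constants, and $\|\cdot\|$ is the operator or Euclidean norm. Within a branch we write $D=2^m$ and note that $m\ge n/2$. Let $\kappa=(1+2^{-1/2})/2<0.854$.

### 1. Tilted measurements

For $\theta\in\mathcal I=[-\pi/4,\pi/4]$, define

$$X^\theta=\cos\theta\,X+\sin\theta\,Z,\qquad Z^\theta=\cos\theta\,Z+\sin\theta\,X .$$

For $\varphi\in\mathcal I^m$, let $|x^\varphi\rangle$ be the real product eigenvector obtained from $|x\rangle$ by tilting the observables on qubit $i$ by $\varphi_i$. Put $\Pi_x^\varphi=|x^\varphi\rangle\langle x^\varphi|$, so that $D^{-1}\sum_x\Pi^\varphi_x=I$. Define

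$$\Lambda_\varphi(M)=\sum_x\langle x|M|x\rangle\,\Pi_x^\varphi .$$

Since $|x\rangle$ is real, $\Lambda_\varphi(M^T)=\Lambda_\varphi(M)$.

This map is a tensor product of one-qubit maps. Let $H_\pm=(X\pm Z)/\sqrt2$. The one-qubit map has eigenvalues $2$, $\cos\theta\pm\sin\theta$ and $0$ on $I$, $H_\pm$ and $Y$, respectively. Comparing eigenvalues gives

$$\Lambda_\varphi(M)=\sum_{E\in\{I,H_+,H_-,Y\}^{\otimes m}}w_E(\varphi)\,EME, \tag{A1}$$

where $w_E$ is the product of the one-qubit weights

$$w_I=\tfrac12(1+\cos\theta),\qquad w_{H_\pm}=\tfrac12(1\pm\sin\theta),\qquad w_Y=\tfrac12(1-\cos\theta).$$

Thus $0\le w_E\le\kappa^{|E|}$, where $|E|$ counts the non-identity factors. We abbreviate

$$w=w_{I^{\otimes m}}=\prod_i\cos^2(\varphi_i/2),\qquad\vartheta=1-w .$$

Since $w\le e^{-\|\varphi\|^2/4}$,

$$\min\{1,\|\varphi\|^2\}\le5\vartheta. \tag{A2}$$

Call a matrix-valued function on $\mathcal I^m$ *trigonometric* if, in each variable separately, it has the form $M_1+M_2\cos\varphi_i+M_3\sin\varphi_i$. Both $\Pi_x^\varphi$ and $w_E$ are trigonometric.

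**Lemma S1.** *Let $R$ be trigonometric and let $\nu=\sup_\varphi\|R(\varphi)\|$.*

1. *If $R(0)=0$, then $\|R(\varphi)\|\le Cm\nu\sqrt\vartheta$. If also $\nabla R(0)=0$, then $\|R(\varphi)\|\le Cm^2\nu\vartheta$.*
2. *For each $\lambda>1$ there is a finite set $\mathcal I_\lambda\subset\mathcal I$, depending only on $\lambda$, such that $\nu\le\lambda^m\max_{\varphi\in\mathcal I_\lambda^m}\|R(\varphi)\|$.*

*Proof.* The span of $1,\cos,\sin$ is finite-dimensional and closed under differentiation. On this span, therefore, $\sup_{\mathcal I}|u'|\le C\sup_{\mathcal I}|u|$. Applying this to matrix elements between unit vectors bounds all first and second partial derivatives of $R$ by $C\nu$. Part 1 follows from Taylor's theorem, since (A2) gives $\sum_i|\varphi_i|\le m\sqrt{5\vartheta}$.

In one variable, the derivative bound shows that a sufficiently fine grid captures the supremum up to a factor $\lambda$. Applying this to one variable at a time proves part 2. ∎

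### 2. Regular states

For admissible $G$, write

$$\psi=2^{-|G|/2}\sum_y|y\rangle\otimes\chi_y,\qquad\chi_y=\tfrac1{\sqrt2}\big(|0\rangle u_0+|1\rangle u_1\big).$$

The vectors $u_k\in\mathbb C^D$ depend on the branch, and $\gamma_k(x)=\sqrt D\,\langle x|u_k\rangle$. Let $J=[u_0,u_1,\bar u_0,\bar u_1]$, a $D\times4$ matrix. Then

$$\langle x|J=D^{-1/2}\zeta(x)^\dagger. \tag{A3}$$

Let $\mathcal E$ be the set of $E$ in (A1) with $|E|\le m/50$. The entropy bound on binomial sums gives $|\mathcal E|\le2^{m/5}$. Define the block row $\mathbf J=[EJ]_{E\in\mathcal E}$ and the map

$$\Lambda^{\rm low}_\varphi(M)=\sum_{E\in\mathcal E}w_E(\varphi)\,E(M+M^T)E .$$

Let $\tau$ be the normalized trace, $\|M\|_2^2=\tau(M^\dagger M)$, and $\psi_S$ the reduced state on $S$.

**Definition S1.** The state $\psi$ is *$\eta$-regular* if the following hold for all disjoint admissible $S,S'\subset[n]$, all branches and all $\varphi\in\mathcal I^m$.

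- **(R1)** $\|2^{|S|}\psi_S-I\|\le\eta$.
- **(R2)** $|\langle\psi|M\otimes M'|\psi\rangle-\tau(M)\tau(M')|\le\eta\|M\|_2\|M'\|_2$ for all operators $M$ on $S$ and $M'$ on $S'$.
- **(R3)** $\|\mathbf J^\dagger\mathbf J-I\|\le\eta$.
- **(R4)** $\|(\Lambda_\varphi-\Lambda_\varphi^{\rm low})(u_lu_k^\dagger)-\delta_{kl}I\|\le\eta$ for $k,l\in\{0,1\}$, and $\big\|D^{-1}\sum_x\|\gamma(x)\|^4\,\Pi_x^\varphi\big\|\le17$.
- **(R5)** $\Gamma$ is invertible and $|t(x)-1|\le\eta$ for all $x$.

**Lemma S2.** *There are absolute constants $c,k_0,K>0$ such that a Haar-random state, or a state from an ensemble as in Proposition 1, is $2^{-cn}$-regular with probability at least $1-2^{-n}$.*

### 3. Gaussian tools

We use two standard scalar facts [20].

- A polynomial $u$ of degree $d$ in Gaussian variables satisfies $\|u\|_{L^p}\le(p-1)^{d/2}\|u\|_{L^2}$ for $p\ge2$ (hypercontractivity).
- If $z,z'$ are jointly Gaussian standard real vectors with cross-covariance $rI$, then $|\mathrm{Cov}(u(z),u(z'))|\le|r|\,\mathrm{Var}\,u(z)$ (Mehler's formula).

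We also use the noncommutative Khintchine inequality, in the form stated in [1, Appendix F]. Let $g_j$ be independent standard complex Gaussians and let $M_j$ be matrices of size at most $N\times N$. For $p\ge2$, the $L^p$ norm of $\|\sum_jg_jM_j\|$ is at most $C\sqrt p\,N^{1/p}$ times the larger of the norms of the block row and the block column formed by the $M_j$.

Applying this conditionally, one Gaussian vector at a time, gives the following known bound [21].

**Fact S1.** *Let $\mathcal T_{rc\,j_1\cdots j_d}$ be a tensor whose indices each take at most $N$ values. Let $g_1,\dots,g_d$ be independent standard complex Gaussian vectors, and let $M_{rc}=\sum_j\mathcal T_{rc\,j_1\cdots j_d}\,g_{1,j_1}\cdots g_{d,j_d}$. Then*

$$(\mathbb E\|M\|^p)^{1/p}\le C_{p,d}\,N^{d^2/p}\max\|\mathcal T_{\rm flat}\| .$$

*The maximum is over the $2^d$ flattenings, in which $r$ is a row index, $c$ is a column index, and each $j_i$ is assigned to one side.*

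Two identities reduce our polynomials to this form. Let $g,g'$ be independent standard complex Gaussian vectors. Then

$$gg^\dagger-I=\mathbb E_{g'}\,(g+g')(g-g')^\dagger, \tag{A4}$$

and $(g\pm g')/\sqrt2$ are independent and standard.

Next, let $W(z)=|z|^4-4|z|^2+2$. If $g=(g_1+\dots+g_4)/2$ and $z_i=\langle x|g_i\rangle$ for a unit vector $x$, then

$$W(\langle x|g\rangle)=16\,\mathbb E\big[z_1z_2\bar z_3\bar z_4\,\big|\,g\big]. \tag{A5}$$

This is Wick's formula: given $g$, the $z_i$ have mean $\langle x|g\rangle/2$ and covariance $\delta_{ij}-1/4$. By Jensen's inequality, the conditional expectations in (A4) and (A5) do not increase $L^p$ norms.

### 4. Proof of Lemma S2

Write $\psi=g/\|g\|$ with $g$ standard complex Gaussian. We first work with $2^{-n/2}g$ in place of $\psi$. In each branch, $\sqrt D\,u_0$ and $\sqrt D\,u_1$ are then independent standard Gaussian vectors.

Call a matrix polynomial $M(g)$ *small* if

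$$(\mathbb E\|M\|^p)^{1/p}\le C_p\,2^{-c_1n+Cn/p}\quad\text{for all }p\ge2 .$$

Here $c_1>0$ is an absolute constant, chosen small enough for all the cases below. The scalar $2^{-n}\|g\|^2-1$ is small by hypercontractivity.

*Condition (R1).* Let $s=|S|$. The relevant matrix is $2^{s-n}\mathrm{tr}_{S^c}(gg^\dagger-I)$. Its four flattenings have norms $2^{2s-n}$, $2^{s-n}$, $2^{s-n/2}$ and $2^{s-n/2}$. All are at most $2^{-n/10}$, so the matrix is small by (A4) and Fact S1.

*Condition (R2).* Let $s'=|S'|$. We need the operator norm of the matrix with entries $2^{-n}\mathrm{tr}[(P\otimes P')(gg^\dagger-I)]$, indexed by Pauli strings $P$ on $S$ and $P'$ on $S'$. Its tensor factorizes over $S$, $S'$ and the remaining qubits. The flattening norms are $2^{s-n/2}$, $2^{s'-n/2}$ and twice $2^{s+s'-n}$. Hence this matrix is small.

*Condition (R3).* Each entry of $\mathbf J^\dagger\mathbf J-I$ is a centered quadratic polynomial of variance at most $2/D$. The matrix has at most $4\cdot2^{m/5}$ rows and columns. Hypercontractivity bounds the $L^p$ norm of its Frobenius norm by $C_p2^{-3m/10}$.

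*Condition (R4).* Fix $\varphi$. Let $U_k$ be the matrix with columns $D^{-1/2}|x^\varphi\rangle\otimes|x\rangle^{\otimes k}$. We claim that

$$\|U_k\|\le1\quad(k\ge0),\qquad\|U_k\|\le\kappa^{m/2}\quad(k\ge2). \tag{A6}$$

Indeed, $U_kU_k^\dagger$ is a tensor product of operators $(P+P')/2$, where $P$ and $P'$ are the rank-two projectors belonging to the two bases. The $2\times2$ overlap matrix of their defining vectors has Frobenius norm $2^{(1-k)/2}$. The claim follows from $\|P+P'\|\le1+\|PP'\|$.

Let $\mathcal R=D^{-1}(\Lambda_\varphi-\Lambda^{\rm low}_\varphi)$, and consider the tensor $\mathcal R(|j\rangle\langle k|)_{rc}$.

- The flattening $(rj\,|\,ck)$ is the Choi matrix. The maps $M\mapsto D^{-1}EME$ have mutually orthogonal rank-one projectors as Choi matrices, and those with $E\in\mathcal E$ cancel in $\mathcal R$. Each map $M\mapsto D^{-1}EM^TE$ has Choi norm $D^{-1}$. The flattening therefore has norm at most $\kappa^{m/50}+|\mathcal E|/D$.
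- The flattening $(rk\,|\,cj)$ has the same norm, because $\mathcal R(M^T)=\mathcal R(M)$.
- In the other two flattenings, $D^{-1}\Lambda_\varphi$ contributes $U_2U_0^T$ or its transpose. Each of the $2|\mathcal E|$ remaining terms contributes at most $D^{-1/2}$. The norm is at most $\kappa^{m/2}+2|\mathcal E|D^{-1/2}$.

Thus $\mathcal R(Du_lu_k^\dagger-\delta_{kl}I)$ is small. Since $\|\mathcal R(I)-I\|\le2|\mathcal E|/D$, the first matrix in (R4) is small.

For the quartic bound, consider $D^{-1}\sum_xW(\gamma_k(x))\,\Pi_x^\varphi$. After (A5), its flattenings are $U_iU_{4-i}^T$ for $0\le i\le4$. By (A6) they have norm at most $\kappa^{m/2}$, so this matrix is small too.

*Condition (R5).* The vectors $\gamma(x)$ and $\gamma(x')$ are standard Gaussian with real correlation $\langle x|x'\rangle$. Moreover, $\mathbb E_{x,x'}|\langle x|x'\rangle|\le D^{-1/2}$. By Mehler's formula, $\mathbb E_x\,u(\gamma(x))$ has variance $O(D^{-1/2})$ for each fixed polynomial $u$. Hypercontractivity and Cauchy–Schwarz now show that $\Gamma-I$ and each $h(\gamma(x))\mu^T$ are small. Whenever $\|\Gamma-I\|\le1/2$, we have $|t(x)-1|\le2\|h(\gamma(x))\mu^T\|$.

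*Union bound.* Take $\lambda=2^{c_1/4}$ in Lemma S1. List all the small matrices above, over all $S,S'$, all branches, all $x$ and all $\varphi\in\mathcal I_\lambda^m$. There are $2^{O(n)}$ of them, each of size $2^{O(n)}$. For even $p$, the probability that one of them has norm above $2^{-c_1n/2}$ is at most

$$2^{c_1np/2}\sum_M\mathbb E\,\mathrm{tr}\,(M^\dagger M)^{p/2}\le C_p^p\,2^{O(n)-c_1np/2}\le2^{-2n}, \tag{A7}$$

where we fix $p$ to be a sufficiently large constant.

Outside this event, Lemma S1 bounds the $\varphi$-dependent matrices by $2^{-c_1n/4}$ on all of $\mathcal I^m$. In particular,

$$D^{-1}\sum_x\|\gamma(x)\|^2\,\Pi^\varphi_x\preceq(2+o(1))I+\mathbf J\mathbf J^\dagger\preceq(3+o(1))I. \tag{A8}$$

Since $\|\gamma\|^4\le2\,[W(\gamma_0)+W(\gamma_1)+4\|\gamma\|^2-4]$, the quartic operator in (R4) has norm at most $16+o(1)$.

Normalizing $g$ multiplies terms of bounded norm by $1+O(2^{-c_1n/2})$. It leaves $t$ unchanged, because $h$ is homogeneous. Hence $\psi$ is $2^{-c_1n/5}$-regular.

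*Designs.* Given $\psi$ from the ensemble, put $g=re^{i\theta}\psi$. Here $\theta$ is uniform, $r$ is distributed as the norm of a standard complex Gaussian vector, and $r,\theta,\psi$ are independent.

The left side of (A7) is the expectation of a polynomial in $g,\bar g$ of degree at most $8p$, whose coefficients have total absolute value $2^{O(pn)}$. Unbalanced monomials have mean zero. If $k_0=4p$, each balanced monomial has mean within $2^{O(pn)-Kn}$ of its Gaussian value. For a sufficiently large constant $K$, the failure probability is therefore at most $2^{-n}$. ∎

The remaining appendices are deterministic in $\psi$. We fix an $\eta$-regular target with $\eta=2^{-cn}$.

## Appendix B: Rigidity of a single branch

Let $A_1,A_2,A_3$ be the $\pm1$-valued observables of party 1. Identity factors are omitted, and sums over $j$ run from $1$ to $3$.

### 1. The isometry of party 1

On a qubit and a flag, define $\Sigma_j=\sigma_j\otimes|0\rangle\langle0|+\bar\sigma_j\otimes|1\rangle\langle1|$. Index the basis of $\mathbb C^4$ by $|k,f\rangle$, so that $J|k,f\rangle=u_k^{(f)}$. Put

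$$\omega_f=\sum_{k=0,1}|k\rangle\otimes|k,f\rangle\in\mathbb C^2\otimes\mathbb C^4 .$$

Then $(I\otimes J)\,\omega_f=\sqrt2\,\chi_y^{(f)}$.

**Lemma S3.** *There is an isometry $V_1$ from $\mathcal H_1$ to a qubit, a flag and an auxiliary space, depending only on the $A_j$, with the following property. Let $\mathcal K$ be any space and let $v\in\mathcal H_1\otimes\mathbb C^4\otimes\mathcal K$. Put $e_j=(A_j-s_j)v$ and $e^2=\sum_j\|e_j\|^2$. Then*

$$\|(V_1A_j-\Sigma_jV_1)v\|\le Ce,\qquad\Big\|V_1v-\sum_f\omega_f\otimes|f\rangle\otimes v_f\Big\|\le Ce,$$

*for some vectors $v_f$ with $2\sum_f\|v_f\|^2\le\|v\|^2$.*

*Proof.* For $k\in\{0,1\}^3$, write $A^k=A_1^{k_1}A_2^{k_2}A_3^{k_3}$, and define $\Sigma^k$ likewise. The eight matrices $\Sigma^k$ form an orthonormal basis of $M_2\oplus M_2$ for the normalized trace. Define

$$V_1u=8^{-1/2}\sum_kA^ku\otimes(\Sigma^k)^\dagger .$$

This is an isometry. We regard the row index of $M_2\oplus M_2$ as the qubit and the block index as the flag, so that $\Sigma_j$ acts by left multiplication.

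Let $k'$ be $k$ with its $j$th bit flipped, and write $\Sigma^k\Sigma_j=\epsilon_k\Sigma^{k'}$ with $\epsilon_k=\pm1$. Then

$$(V_1A_j-\Sigma_jV_1)v=8^{-1/2}\sum_k\big(A^kA_j-\epsilon_kA^{k'}\big)v\otimes(\Sigma^k)^\dagger .$$

A word of length $r$ in the $A_j$ acts on $v$ as the reversed word in the $s_j$, up to an error $re$. Both the $s_j$ and the $\Sigma_j$ are anticommuting involutions. Each summand therefore has norm $O(e)$, which proves the first bound.

It follows that $\|(\Sigma_j-s_j)V_1v\|\le Ce$. The three operators $\Sigma_j-s_j$ act on a fixed 16-dimensional space, so $V_1v$ is within $Ce$ of its projection onto their common kernel.

On this kernel, $\Sigma_1\Sigma_2\Sigma_3=s_3s_2s_1$. This forces the flag to equal the block index $f$ of $\mathbb C^4$. Within that block, the only solutions are multiples of the maximally entangled vector $\omega_f$. This proves the second bound. ∎

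### 2. The Bell operator of a branch

Fix a branch and angles $\varphi$. Averaging (4) over the inputs outside $G$ gives the operator

$$H(\varphi)=M_0(\varphi)-\sum_jA_j\otimes M_j(\varphi),\qquad M_j(\varphi)=D^{-1}\sum_xt(x)\,q_j(x)\,\Pi_x^\varphi .$$

Let $Q_y$ be the projector onto the span of $\chi_y\otimes|0\rangle$ and $\bar\chi_y\otimes|1\rangle$. It acts on the qubits outside $G$ and on the flag of party 1.

**Lemma S4 (Branch rigidity).** *For every $\varphi$ and every vector $\Psi\in\mathcal H_1\otimes\mathbb C^D\otimes\mathcal K$,*

$$\vartheta\|\Psi\|^2+\sum_j\|(V_1A_j-\Sigma_jV_1)\Psi\|^2+\|(I-Q_y)V_1\Psi\|^2\le C\,\langle\Psi|H(\varphi)|\Psi\rangle .$$

*Proof.* By (R3), $J^\dagger J=I+O(\eta)$. Decompose $\Psi=Jv+\Psi_\perp$ with $J^\dagger\Psi_\perp=0$. Define $e_j$ and $e$ as in Lemma S3, and put

$$d^2=\|\Psi_\perp\|^2+\vartheta\|v\|^2+e^2 .$$

By Lemma S3, the left side of the claim is at most $Cd^2$. We show that $\langle\Psi|H|\Psi\rangle\ge d^2/13$.

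*Step 1: Approximate form.* For $j=0,\dots,3$, let $\rho_j=\sum_{k,l}(\sigma_j)_{kl}\,u_lu_k^\dagger$. Then $q_j(x)=D\langle x|\rho_j|x\rangle$ and $\rho_j+\rho_j^T=Js_jJ^\dagger$.

Conditions (R3) and (R4) give $\|\Lambda_\varphi(\rho_0)\|\le3+O(\eta)$. Since $|q_j|\le q_0$, condition (R5) then gives $M_j=\Lambda_\varphi(\rho_j)+O(\eta)$. Applying (R4) again,

$$M_j(\varphi)=2\delta_{j0}I+\sum_{E\in\mathcal E}w_E\,EJs_jJ^\dagger E+O(\eta). \tag{B1}$$

Together with (R3), this shows that the trigonometric functions

$$R_j(\varphi)=M_j(\varphi)J-J\,(2\delta_{j0}I+w\,s_j)$$

are $O(\eta)$, uniformly in $\varphi$. Consequently,

$$N_j(\varphi):=J^\dagger M_j(\varphi)J=2\delta_{j0}I+w\,s_j+O(\eta). \tag{B2}$$

*Step 2: Exact identities.* Equation (3) gives $q_0\zeta=\sum_jq_js_j\zeta$. By (A3), this implies

$$M_0(0)J=\sum_jM_j(0)Js_j. \tag{B3}$$

Also by (A3), $N_j(0)=\mathbb E_x\,t\,q_j\zeta\zeta^\dagger$. Equation (5) therefore reads

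$$[N_j(0),s_j]=0,\qquad j=1,2,3. \tag{B4}$$

*Step 3: The orthogonal part.* We have $I-\sum_jA_j\otimes s_j\succeq-2I$, and $w_E\le\kappa$ for $E\ne I$. Hence (B1) gives

$$H\succeq(2-O(\eta))I-2JJ^\dagger-2\kappa\,\mathbf J\mathbf J^\dagger .$$

Since $2-2\kappa>1/4$,

$$\langle\Psi_\perp|H|\Psi_\perp\rangle\ge\tfrac14\|\Psi_\perp\|^2. \tag{B5}$$

*Step 4: The cross term.* Since $J^\dagger\Psi_\perp=0$,

$$\langle\Psi_\perp|H|Jv\rangle=\Big\langle\Psi_\perp\Big|\Big(R_0-\sum_jR_js_j\Big)v\Big\rangle-\sum_j\langle\Psi_\perp|R_je_j\rangle .$$

By (B3), $R_0-\sum_jR_js_j$ vanishes at $\varphi=0$. Lemma S1 bounds its norm by $Cn\eta\sqrt\vartheta$. Therefore

$$|\langle\Psi_\perp|H|Jv\rangle|\le Cn\eta\,d^2. \tag{B6}$$

*Step 5: The principal part.* Put $\Delta(\varphi)=N_0-\sum_jN_js_j-2\vartheta I$. Then

$$\langle Jv|H|Jv\rangle=2\vartheta\|v\|^2+\langle v|\Delta|v\rangle-\sum_j\langle v|N_j(\varphi)e_j\rangle. \tag{B7}$$

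We first bound the middle term. The function $\Delta$ is trigonometric. It is $O(\eta)$ by (B2), and it vanishes at $0$ by (B3). Hence $\|\Delta\|\le Cn\eta\sqrt\vartheta$.

On the vectors $\omega_f$ we have a better bound. The number $\langle\omega_0|(\Delta+2\vartheta I)|\omega_0\rangle$ equals $2\langle\chi_y|H(\varphi)|\chi_y\rangle$ evaluated with $A_j=\sigma_j$. By (3) and $t\ge0$, it is nonnegative for every $\varphi$. It vanishes at the interior point $0$, so its gradient vanishes there. The $M_j$ are real, so the same holds for $\omega_1$ by conjugation. Since $\nabla\vartheta(0)=0$, Lemma S1 gives

$$|\langle\omega_f|\Delta|\omega_f\rangle|\le Cn^2\eta\,\vartheta .$$

Now $\langle v|\Delta|v\rangle=\langle V_1v|\Delta|V_1v\rangle$. Replace $V_1v$ by its approximation from Lemma S3. The two flag values are orthogonal, so

$$|\langle v|\Delta|v\rangle|\le Cn^2\eta\,\big(\vartheta\|v\|^2+\sqrt\vartheta\,\|v\|\,e\big)\le Cn^2\eta\,d^2. \tag{B8}$$

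We turn to the last term of (B7). By (B2) and Lemma S1, $\|N_j(\varphi)-wN_j(0)\|\le Cn\eta\sqrt\vartheta$ for $j\ge1$. Replacing $N_j(\varphi)$ by $wN_j(0)$ therefore costs at most $Cn\eta\,d^2$.

By (B4), the matrix $K_j=N_j(0)s_j=I+O(\eta)$ is Hermitian and commutes with $s_j$. It also commutes with $A_j$. Using $(A_j-s_j)^2=-2s_j(A_j-s_j)$, we obtain

$$-\langle v|N_j(0)e_j\rangle=\tfrac12\langle e_j|K_j|e_j\rangle\ge\tfrac13\|e_j\|^2 .$$

Finally, $e^2\le12\|v\|^2$ and $w+\vartheta=1$. Thus

$$\langle Jv|H|Jv\rangle\ge2\vartheta\|v\|^2+\tfrac w3e^2-Cn^2\eta\,d^2\ge\vartheta\|v\|^2+\tfrac1{12}e^2-Cn^2\eta\,d^2. \tag{B9}$$

Combining (B5), (B6) and (B9) gives $\langle\Psi|H|\Psi\rangle\ge(\frac1{12}-Cn^2\eta)\,d^2\ge d^2/13$. ∎

## Appendix C: Proof of Theorem 1

### 1. Reduction to branches

Jordan's lemma states that two Hermitian involutions split into common invariant blocks of dimension at most two [15]. Apply it to the observables of party $i\in B$ for the inputs $X$ and $Z$.

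Each irreducible two-dimensional block is unitarily equivalent to $(X^\theta,Z^\theta)$ for some $\theta\in\mathcal I$. Each one-dimensional block embeds into such a block with $\theta=\pm\pi/4$. Extend the observable for the input $Y$ by the identity on any added dimensions.

After a local isometry, we may therefore assume $\mathcal H_i=\mathbb C^2\otimes\mathcal L_i$, where a basis of $\mathcal L_i$ labels the blocks. The observable for $Y$ is arbitrary and may mix the blocks.

Let $\Pi_y$ be the projector for outputs $y$ when the parties of $G$ are asked $Y$. Then

$$\beta=\mathbb E_G\big[\mathbf 1_{G\text{ admissible}}\,\beta_G\big],\qquad\beta_G=\sum_y\langle\Pi_y\Psi|H_{G,y}|\Pi_y\Psi\rangle .$$

Here $H_{G,y}$ is the direct sum of the branch operators $H(\varphi)$ over the block labels of $B\setminus G$.

Apply Lemma S4 in each block and sum over the blocks and over $y$. With $\Psi'=V_1\Psi$, this gives

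$$\langle\Psi|\vartheta_{B\setminus G}|\Psi\rangle+\sum_j\|(V_1A_j-\Sigma_jV_1)\Psi\|^2+\sum_y\|(I-Q_y)\Pi_y\Psi'\|^2\le C\beta_G. \tag{C1}$$

The operator $\vartheta_S=1-\prod_{i\in S}\cos^2(\varphi_i/2)$ is diagonal in the labels. In particular, $\beta_G\ge0$ and $\beta\ge0$.

### 2. Fluctuations and completeness

We have $|\ell|\le4(1+\eta)\|\gamma\|^2$. Conditioning on the branch and the block labels, (R4) gives $\mathbb E\,\ell^2\le16\cdot17\,(1+\eta)^2\le300$. This proves part 3.

For ideal measurements, the Bell operator is therefore positive semidefinite with norm at most $\sqrt{300}<18$. By (3), its expectation in $\psi$ is zero, so it annihilates $\psi$. It is thus at most $18(I-|\psi\rangle\langle\psi|)$. This proves part 2.

### 3. Soundness

A uniform input splits $B$ into the sets asked $X$, $Y$ and $Z$. Each set has the distribution of $G$, and all three are admissible with probability at least $1/2$. Since $\beta_G\ge0$, there is a partition $B=G_1\sqcup G_2\sqcup G_3$ into admissible sets with

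$$\beta_{G_1}+\beta_{G_2}+\beta_{G_3}\le6\beta .$$

We use (C1) only for these three sets.

*Step 1: The state.* Let $P_G$ project onto

$$\{M\psi:M\text{ acts on }G\}=(\mathbb C^2)^{\otimes G}\otimes\mathrm{span}\{\chi_y\}_y .$$

Write $\Psi'=\sum_f\Psi_f\otimes|f\rangle$ according to the flag of party 1. The projector $P_G$ acts trivially on the parties in $G$, so it commutes with $\Pi_y$. It also dominates the projector onto each $\chi_y$. Hence (C1) gives

$$\|(I-P_G)\Psi_0\|^2\le C\beta\qquad(G=G_1,G_2).$$

Suppose that $M\psi$ and $M'\psi$ are orthogonal to $\psi$, where $M$ acts on $G_1$ and $M'$ acts on $G_2$. By (R2), $|\tau(M)|\le\eta\|M\|_2$. By (R1), $\|M\psi\|^2\ge(1-\eta)\|M\|_2^2$. The same bounds hold for $M'$. Applying (R2) to $M^\dagger\otimes M'$ now gives

$$|\langle M\psi|M'\psi\rangle|\le2\eta\,\|M\psi\|\,\|M'\psi\| .$$

The two ranges are therefore nearly orthogonal outside their common vector $\psi$, and

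$$(I-P_{G_1})+(I-P_{G_2})\succeq(1-2\eta)\,(I-|\psi\rangle\langle\psi|).$$

The conjugate argument applies to $\Psi_1$. We conclude that there are vectors $\hat\xi_f$ with

$$\|\Psi'-\Phi\|^2\le C\beta,\qquad\Phi=\sum_f\psi^{(f)}\otimes|f\rangle\otimes\hat\xi_f. \tag{C2}$$

Since $\vartheta_B\preceq\vartheta_{B\setminus G_1}+\vartheta_{B\setminus G_2}$ and $0\preceq\vartheta_B\preceq I$, Eqs. (C1) and (C2) also give

$$\langle\Phi|\vartheta_B|\Phi\rangle\le C\beta. \tag{C3}$$

*Step 2: The flags.* Fix $G\in\{G_1,G_2,G_3\}$. By (C2), the last sum in (C1) remains $O(\beta)$ when $\Psi'$ is replaced by $\Phi$.

The conjugate of $|y\rangle$ is $|{-y}\rangle$. The flag-$f$ component of $\Pi_y\Phi$ is therefore

$$2^{-|G|/2}\sum_{y'}\chi_{y'}^{(f)}\otimes\Pi_y\big(|(-1)^fy'\rangle\otimes\hat\xi_f\big).$$

By (R1), the Gram matrix of the $\chi_{y'}$ is at least $I/2$. Subtracting a vector in the range of $Q_y$ changes only the term $y'=y$. Hence

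$$2^{-|G|}\sum_{y\ne y'}\big\|\Pi_y\big(|(-1)^fy'\rangle\otimes\hat\xi_f\big)\big\|^2\le C\beta. \tag{C4}$$

Let $\Pi_{i,\pm}$ be the projectors of party $i$ for the input $Y$. Define a two-outcome POVM on $\mathcal L_i$ by

$$O_{i,f}=\tfrac12\sum_{y=\pm1}\langle(-1)^fy|\,\Pi_{i,y}\,|(-1)^fy\rangle .$$

The left side of (C4) equals $\langle\hat\xi_f|(I-\bigotimes_{i\in G}O_{i,f})|\hat\xi_f\rangle$. The $O_{i,f}$ for different $i$ are commuting positive contractions. Adding the bounds for the three sets gives

$$\Big\langle\hat\xi_f\Big|\Big(I-\bigotimes_{i\in S}O_{i,f}\Big)\Big|\hat\xi_f\Big\rangle\le C\beta\qquad\text{for every }S\subseteq B. \tag{C5}$$

For $i\in B$, define the isometry $V_i=\sum_f|f\rangle\otimes O_{i,f}^{1/2}$, which acts only on $\mathcal L_i$. Put $\xi_f=\bigotimes_{i\in B}O_{i,f}^{1/2}\,\hat\xi_f$. By (C5),

$$\Big\|\bigotimes_{i\in B}V_i\,\hat\xi_f-|f^{n-1}\rangle\otimes\xi_f\Big\|^2\le C\beta. \tag{C6}$$

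Together with (C2), this proves (1), apart from the normalization of the $\xi_f$.

*Step 3: The measurements.* Fix any input string $b$. For $S\subseteq[n]$, let $\mathcal M_S=\sum_{a_S}|a_S\rangle\otimes\Pi_{a_S|b_S}$ be the isometry that measures the parties in $S$ and records their outputs. Let $\mathcal M_S^{\rm id}$ be the corresponding ideal Pauli measurement, conjugated when the flag of party 1 equals $1$.

For party 1, Eq. (C1) gives

$$\|V_1\mathcal M_{\{1\}}\Psi-\mathcal M^{\rm id}_{\{1\}}\Psi'\|^2\le C\beta. \tag{C7}$$

Split $B$ into four sets: the parties asked $Y$ in each of $G_1,G_2,G_3$, and the parties asked $X$ or $Z$. We claim that each of these sets $S$ satisfies

$$\|(\mathcal M_S-\mathcal M_S^{\rm id})\Phi\|^2\le C\beta. \tag{C8}$$

For the first three sets, (R1) gives $\psi_S\preceq2\cdot2^{-|S|}I$, and likewise for the conjugate. At the cost of a factor $2$, we may replace the state on the qubits of $S$ by a uniformly random $|y\rangle$. The ideal outcome is then $(-1)^fy$ with certainty. Expanding the square bounds the left side of (C8) by

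$$4\sum_f\Big\langle\hat\xi_f\Big|\Big(I-\bigotimes_{i\in S}O_{i,f}\Big)\Big|\hat\xi_f\Big\rangle ,$$

which is $O(\beta)$ by (C5).

For the fourth set, work in a block with angles $\varphi$ on $S$. There,

$$\mathcal M_S=e^{-i\Theta}\mathcal M_S^{\rm id}e^{i\Theta},\qquad\Theta=\tfrac12\sum_{i\in S}\pm\varphi_iY_i ,$$

with signs determined by $b$. Therefore

$$\|(\mathcal M_S-\mathcal M^{\rm id}_S)\psi^{(f)}\|\le\|\Theta\psi^{(f)}\|+\|\Theta\mathcal M_S^{\rm id}\psi^{(f)}\| .$$

By (R2), $|\langle\psi|Y_iY_l|\psi\rangle|\le\eta$ for $i\ne l$. The first term is thus at most $\frac12\sqrt{1+n\eta}\,\|\varphi\|$. The second term equals $\frac12\|\varphi\|$, because $Y_iY_l$ has zero expectation in real product states.

The left side is also at most $2$, so by (A2) its square is at most $C\vartheta_S$. Summing over the blocks and using (C3) proves (C8).

The isometries for disjoint sets commute, so the norm errors in (C2), (C7) and the four instances of (C8) add. This gives

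$$\|V_1\mathcal M_{[n]}\Psi-\mathcal M_{[n]}^{\rm id}\Phi\|^2\le C\beta .$$

The isometries $V_i$ with $i\in B$ commute with $\mathcal M^{\rm id}_{[n]}$. Applying them and using (C6) proves (2).

Finally, (1) shows that $(\sum_f\|\xi_f\|^2)^{1/2}=1+O(\sqrt\beta)$. Normalizing the pair $(\xi_0,\xi_1)$ changes only the constant. If the pair vanishes, then $\beta=\Omega(1)$ and any normalized pair works. This proves part 1.

With Lemma S2, this completes the proofs of Theorem 1 and Proposition 1. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Clipping changes the conditional mean of each loss by at most $300/L=\alpha$. The centered clipped losses are martingale differences, bounded by $2L$ and with conditional variance at most $300$. By Freedman's inequality [22], their average exceeds $\alpha$ in absolute value with probability at most

$$2\exp\Big(-\frac{T\alpha^2}{2(300+2L\alpha/3)}\Big)=2e^{-T\alpha^2/1000}\le\delta .$$

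Outside this event, the empirical average is within $2\alpha$ of $T^{-1}\sum_r\beta_r$. Acceptance then implies $T^{-1}\sum_r\beta_r\le6\alpha$, so the average extractable fidelity is at least $1-6C_0\alpha>1-\varepsilon$. Conversely, if every $\beta_r\le2\alpha$, the empirical average is at most $4\alpha$.

The first sufficient condition for $\beta_r\le2\alpha$ is part 2 of Theorem 1. For the second, let $P$ and $P_0$ be the actual and ideal distributions, at total variation distance $\nu$. Cauchy–Schwarz and part 3 of Theorem 1 give

$$\beta\le\sum|\ell|\,|P-P_0|\le\sqrt{600}\,\sqrt{2\nu}.$$

This is at most $2\alpha$ when $\nu\le\alpha^2/300$. ∎

*Proof of Corollary 1.* Let $S$ be the smaller side of a bipartition. If $S$ is admissible, then (R1) gives $\|\psi_S\|\le(1+\eta)/2$. Otherwise, choose $S'\subset S$ of size $\lfloor2n/5\rfloor$. Then $\|\psi_S\|\le2^{|S\setminus S'|}\|\psi_{S'}\|=2^{-\Omega(n)}$.

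Local channels and local measurements of the flags preserve separability across the cut. A separable state has fidelity at most $\|\psi_S\|$ with each of $\psi$ and $\bar\psi$. Convexity of $F_\psi$ gives the stated bound, and Theorem 2 gives the sample complexity. ∎
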